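# On Perpetual Bluffing under First-Order Methods in Signaling Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Receiver who learns from posterior expected payoffs does not register how often a signal is sent. We ask whether a Sender can profit from this without any foresight, simply by running the same algorithm. We answer the question for entropic mirror ascent and its optimistic variant in the reputation games of Sahitaj, Tsikiridis and Bichler. With two types she cannot, and the optimistic method converges to equilibrium from every initialization. With three types she can learn to *bluff forever*: she alternates between two threats for geometrically growing periods, is challenged $O(\log T)$ times in $T$ rounds, and earns her largest possible payoff. We determine the exact parameter threshold for this behavior. It occurs at all small step sizes, and it can occur when committed types are arbitrarily rare. For every number of types above two, there are reputation games in which it occurs from a random initialization with probability arbitrarily close to one. The cause is the denominator of Bayes' rule: once it is removed, the optimistic method converges globally in all of these games.

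## 1 Introduction

A first-order learner at an information set can use the gradient of his expected utility, or the expected payoffs of his actions under his posterior. The two differ by a positive factor, the probability of reaching the information set, so they give the same best responses. Sahitaj, Tsikiridis and Bichler [2026], henceforth STB, build their payoff-difference field for signaling games from posterior payoffs. They prove that its variationally stable points are the strict perfect Bayesian equilibria (PE) at which every signal is used.

For mixed equilibria, STB report experiments on a reputation game in the style of Kreps and Wilson [1982]. A Sane Sender either accommodates or imitates the threat of a committed type, and the Receiver stays or exits. Of four algorithms, only optimistic online mirror ascent (Opt. OMA) finds the PE. From random initializations, it does so in all runs with two types and in 82% of runs with four. One might expect a global convergence theorem, because the incentives that remain after dominated choices are deleted are those of a weighted zero-sum game.

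However, under posterior feedback a round in which a threat is rare and sincere counts as much as a round in which it is common and almost always a bluff. A Sender with several threats could therefore use one while the others regain credibility. We ask whether myopic learning finds this scheme by itself, and whether the scheme survives the damping that optimism provides.

### 1.1 Our Results

Consider $n$ threats, and hence $K=n+1$ types. Let $p$ be the prior of the Sane type, and let $\tau<p$ be the posterior on that type at which the Receiver is indifferent. A run *bluffs forever* if the Sane type's average payoff tends to her largest payoff in the game. The relevant parameter is
$$\Lambda:=\tau\Bigl(n-1+\frac1p\Bigr).$$

Section 3 gives the positive results. Opt. OMA converges globally for $K=2$. It converges globally for every $K$ if the Receiver's feedback is weighted by the probability of the signal (Theorem 1). The step-size conditions cover both reputation benchmarks of STB.

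Section 4 contains our main results. No run bluffs forever when $\Lambda\le1$ (Theorem 2). For $K=3$ this threshold is exact: if $\Lambda>1$, an open set of initializations bluffs forever at all small step sizes (Theorem 3). When $\tau\ge1/2$, this holds however rare the committed types are. For every $K\ge3$, there are games in which nearly all initializations bluff forever (Theorem 4).

On these runs the Receiver has linear regret, so average play does not even approach the extensive-form coarse correlated equilibria (EFCCE). Table 1 collects the results.

**Table 1.** Behavior of Opt. OMA at small step sizes. Theorems 2–4 also hold without optimism.

| Games | Feedback | Behavior | Result |
|---|---|---|---|
| $K=2$ | posterior | global convergence to the PE | Thm. 1 |
| all $K$ | weighted | global convergence to the PE | Thm. 1 |
| $\Lambda\le1$ | posterior | never bluffs forever | Thm. 2 |
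| $K=3$, $\Lambda>1$ | posterior | bluffs forever on an open set | Thm. 3 |
| $K\ge3$, $\tau>1-1/n$, rare commitment | posterior | bluffs forever on an open set | Thm. 4(i) |
| $K\ge3$, high stakes, rare commitment | posterior | bluffs forever with probability near 1 | Thm. 4(ii) |

### 1.2 Related Work

**Learning from conditional payoffs.** Srinivasan et al. [2018] observe that action values are counterfactual values divided by the Bayes normalizing constant, and that their algorithms lack a sublinear regret guarantee. Sokota et al. [2023] find empirically that a regularized method converges with this feedback. Liu, Farina and Ozdaglar [2024] prove best-iterate convergence using regularization, exploration and depth-dependent step sizes. To our knowledge, neither the behavior studied here nor its threshold has been described before.

**Optimism in zero-sum games.** Convergence of optimistic methods goes back to Popov [1980], and to Daskalakis and Panageas [2019] in the entropic case. Conditions on the product of the two step sizes appear in Hadiji and Sachs [2026] and in [OMW 2026]. Lemma 3 is Popov's argument with summable errors, written in the Hamiltonian coordinates of Hofbauer [1996] and Bailey and Piliouras [2019]. The new step in Theorem 1 is the reduction of posterior feedback to that setting. Cycles of geometrically growing length are known from Shapley [1964]. Ours arise in games where the optimistic method with true gradients converges.

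**Reputation and exploitation of learners.** Rare committed types benefit a patient, forward-looking player [Kreps and Wilson 1982; Fudenberg and Levine 1989]. A player who plans ahead can also exceed her commitment payoff against a mean-based learner [Deng, Schneider and Sivan 2019; Lin and Chen 2024]. Our Sender does no planning.

## 2 Preliminaries

**Reputation games.** The types $\theta_0,\dots,\theta_n$ have positive priors $p,\pi_1,\dots,\pi_n$. The signals are $s_0$ (Accommodate) and the *threats* $s_1,\dots,s_n$. The actions are $a_0$ (Stay) and the Exits $a_1,\dots,a_n$. Payoffs depend on a number $M$ and on positive parameters $m<\kappa$, $\delta$, $D$, $P$, $\zeta$.

- The Sane type $\theta_0$ earns $M-m$ from $s_0$. From a threat she earns $M$ if the Receiver exits and $M-\kappa$ if he stays.
- The committed type $\theta_j$ earns $0$ from $s_j$ and $-\delta$ from any other signal.
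- Stay gives the Receiver $D$ against $\theta_0$ and $-P$ otherwise. Exit $a_j$ gives him $0$ against $\theta_0$ and $\theta_j$, and $-\zeta$ otherwise.

For $n=1$ and $n=3$ these are the games of STB, with the Accommodate payoff independent of the action, as in their benchmarks. Unless stated otherwise, $j$ ranges over $1,\dots,n$.

Put $\tau:=P/(D+P)$ and assume $p>\tau$. Write $x_j$ for the probability that $\theta_0$ sends $s_j$ (including $j=0$), and $r_j$ for the probability of Stay at $s_j$. In the unique PE $q^\star$,
$$x_j=b_j:=\frac{\pi_jP}{pD},\qquad r_j=r^\star:=\frac m\kappa .$$
Committed types send their own threats, the Receiver stays at $s_0$, and his only Exit at $s_j$ is $a_j$. STB prove this for $n=3$, and their proof applies to every $n$. Note that $\sum_jb_j<1$.

**Learning dynamics.** Let $Q(q)$ list the expected payoff of each signal for each type, and the posterior expected payoff of each action at each signal. Up to a constant in each row, this is the payoff-difference field. A *run* starts from a fully mixed profile $q_0$, with scores $\xi_0=\log q_0$, and follows
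$$\xi_{t+1}=\xi_t+\eta Q(q_t),\qquad q_{t+1}=\operatorname{softmax}\bigl(\xi_{t+1}+\omega\eta Q(q_t)\bigr),$$
row by row. Online mirror ascent (OMA) has $\omega=0$, and Opt. OMA has $\omega=1$. The *weighted* variant multiplies the Receiver's feedback at each signal by the probability of that signal. Runs are unweighted unless we say otherwise.

**Coordinates.** We write $\Delta$ for the increment from round $t$ to round $t+1$. After subtracting $M$ from her feedback, the Sane type's scores satisfy
$$\Delta y_0=-\eta m,\qquad \Delta y_j=-d_j,\qquad\text{where } d_j:=\eta\kappa r_j .\tag{1}$$
Put $Y:=\log\sum_{i=0}^ne^{y_i}$ and $\bar x_i:=e^{y_i-Y}$. Then $|\log(x_i/\bar x_i)|\le\eta\kappa$.

Let $z_j$ be the log-odds of Stay at $s_j$ in $\operatorname{softmax}(\xi_t)$. Let $\sigma$ be the logistic function, and put
$$H_j:=\kappa\log(1+e^{z_j}),\qquad \varphi_j(x):=\frac{pDx-\pi_jP}{px+\pi_j}.$$
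If committed types make no mistakes, $\varphi_j(x_j)$ is the posterior payoff of Stay at $s_j$. The function $\varphi_j$ is increasing and strictly concave, with $\varphi_j(0)=-P$, $\varphi_j(b_j)=0$ and $c_j:=\varphi_j(1)>0$. Since $c_j+P=(D+P)p/(p+\pi_j)$,
$$\Lambda=\sum_j\frac{P}{c_j+P}.\tag{2}$$

Dominated choices disappear quickly. Let $\nu$ bound, for all $j$, the initial odds that $\theta_j$ sends a signal other than $s_j$, and the initial odds of the other Exits against $a_j$ at $s_j$.

**Lemma 1.** *Put $\nu_t:=C\nu e^{C\nu-c\eta t}$ for suitable $C,c>0$. Then:*

1. *Both kinds of odds are at most $\nu_t$ in $q_t$ and in $\operatorname{softmax}(\xi_t)$. Mistakes of committed types change the posterior at each threat by at most $\nu_t$. This also holds for the weighted variant.*
2. *$\Delta z_j=\eta\bigl(\varphi_j(x_j)+O(\nu_t)\bigr)$.*
3. *$r_j=e^{O(\eta)}\sigma(z_j)$ and $\Delta H_j=e^{O(\eta)}d_j\,\Delta z_j/\eta$.*

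*All constants depend only on $D,P,\delta,\zeta$, the prior and an upper bound for $\eta$.*

*Proof.* The odds of a mistake by $\theta_j$ are at most $\nu e^{-\eta\delta t}$. Without mistakes, $s_j$ has probability at least $\pi_j$. Hence mistakes change the posterior $\mu$ at $s_j$ by at most $2\nu e^{-\eta\delta t}/\pi_j$ in $\ell_1$.

The advantage of $a_j$ over another Exit $a_i$ is therefore
$$\zeta\bigl(\mu(\theta_j)-\mu(\theta_i)\bigr)\ge\zeta\pi_j-O(\nu e^{-\eta\delta t}).$$
The same bound holds for the weighted advantage. Summing over rounds gives part 1.

Let $\varrho$ be the distribution of $\operatorname{softmax}(\xi_t)$ at $s_j$ conditional on exiting. Then
$$\Delta z_j=\eta Q(s_j,a_0)-\log\sum_{i\ge1}\varrho_ie^{\eta Q(s_j,a_i)}.$$
Exit payoffs are nonpositive. By Jensen's inequality, $\Delta z_j/\eta-Q(s_j,a_0)$ lies between $0$ and $-\sum_i\varrho_iQ(s_j,a_i)$. With part 1 this gives part 2. Writing $\mu_0=\mu(\theta_0)$, it also gives
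$$-P\le\Delta z_j/\eta\le D\mu_0-(P-\zeta)(1-\mu_0).\tag{3}$$

Finally, the optimistic step moves the log-odds of Stay by $O(\eta)$, and $\log\sigma$ is 1-Lipschitz. Part 3 follows from this, (3) and the mean value theorem. ∎

Call a run *$\varepsilon$-accurate from $t_0$* if $\eta\le\varepsilon$, $\eta\kappa\le\varepsilon$, and for all $t\ge t_0$ and all $j$,
$$|\Delta z_j-\eta\varphi_j(\bar x_j)|\le\varepsilon\eta,\qquad |\Delta H_j-\varphi_j(\bar x_j)d_j|\le\varepsilon d_j,\qquad |r_j/\sigma(z_j)-1|\le\varepsilon.\tag{4}$$
By Lemma 1, this holds once $\eta$, $\eta\kappa$ and $\nu_{t_0}$ are small enough.

The error in the middle estimate is proportional to $d_j$. It therefore barely accumulates while the Receiver exits, which is why optimism will fail to damp the oscillations.

**Definition 1.** A run *bluffs forever* if the time average of the Sane type's payoff $M-mx_0-\kappa\sum_jx_jr_j$ tends to $M$.

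**Lemma 2.** *A run bluffs forever if and only if $\sum_{t<T}r_j(t)=o(T)$ for every $j$. In that case $x_0(t)$ decays exponentially, the Receiver has linear regret, and no limit point of the empirical distribution of play is an EFCCE.*

*Proof.* Since $\varphi_j(x)\le-P+O(x)$, Lemma 1 gives $\Delta H_j\le-c\,r_j+Cx_jr_j+C\nu_t$, where $c,C>0$ depend on the run. As $H_j\ge0$, we get
$$\sum_{t<T}r_j=O\Bigl(1+\sum_{t<T}x_jr_j\Bigr).$$
This proves the forward implication. Conversely, if the sums are $o(T)$, then $y_0-y_1=-\eta mt+o(t)$. So $x_0$ decays exponentially and the run bluffs forever.

The Receiver's payoff is at most $pD(x_0+\sum_jx_jr_j)$, whose average then tends to zero. Always staying would give him $pD-(1-p)P>0$. In an EFCCE he earns at least as much as he would by always staying. ∎

## 3 Global Last-iterate Convergence

**Theorem 1.** *Opt. OMA converges to $q^\star$ from every initialization in each of the following cases:*

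1. *$n=1$ and $\eta^2\kappa p(D+P)<4$;*
2. *$n$ is arbitrary, the feedback is weighted, and $\eta^2\kappa pD<2$.*

Both cases reduce to one lemma. Let $J(u,v):=(-v,u)$ on $\mathbb R^n\times\mathbb R^n$.

**Lemma 3.** *Let $F$ be smooth and coercive, with positive definite Hessian and a bounded $L$-Lipschitz gradient. Let $\eta L<1/2$ and $\sum_t|e_t|<\infty$. If*
$$G_t=\nabla F(\hat X_t),\qquad X_{t+1}=X_t+\eta JG_t+e_t,\qquad \hat X_{t+1}=2X_{t+1}-X_t,$$
*then $G_t\to0$.*

*Proof.* Put $A_t=|G_t-G_{t-1}|$ and $B_t=|G_t-\nabla F(X_t)|$. Write $\lesssim$ for inequality up to a summable sequence. Then $|X_{t+1}-\hat X_t|\lesssim\eta A_t$.

The Bregman divergence of $F$ satisfies [Nesterov 2004, Theorem 2.1.5]
$$\tfrac1{2L}|\nabla F(X)-\nabla F(X')|^2\le D_F(X,X')\le\tfrac L2|X-X'|^2 .$$
Since $\langle G_t,JG_t\rangle=0$,
$$F(X_{t+1})-F(X_t)\lesssim D_F(X_{t+1},\hat X_t)-D_F(X_t,\hat X_t)\lesssim\tfrac1{2L}\bigl(\eta^2L^2A_t^2-B_t^2\bigr).$$
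The triangle inequality gives $A_{t+1}\lesssim B_{t+1}+\eta LA_t$. Squaring and summing,
$$(1-2\eta^2L^2)\sum_{t\le T}A_t^2\le2\sum_{t\le T}B_t^2+O(1).$$
Because $\eta L<1/2$, the last two displays show that $F(X_{T+1})+c\sum_{t\le T}B_t^2$ is bounded above for some $c>0$. Thus $X_t$ and $\hat X_t$ are bounded, and $B_t\to0$. Strong convexity on compact sets gives $\hat X_t-X_t\to0$, and hence $G_{t-1}\to0$. ∎

*Proof of Theorem 1.* Start with the second case. Let $w_j=y_j-y_0$, and let $u_j$ be the score of Stay minus that of $a_j$ at $s_j$. Hats denote values after the optimistic step. By Lemma 1, up to summable errors,
$$\Delta w_j=-\eta\kappa\bigl(\sigma(\hat u_j)-r^\star\bigr),\qquad\Delta u_j=\eta A(x_j-b_j),\qquad A:=pD.$$
This is the recursion of Lemma 3 for
$$F(w,u)=A\Bigl[\log\Bigl(1+\sum_je^{w_j}\Bigr)-\sum_jb_jw_j\Bigr]+\kappa\sum_j\bigl[\log(1+e^{u_j})-r^\star u_j\bigr].$$
The function $F$ is coercive because $b_j>0$, $\sum_jb_j<1$ and $0<r^\star<1$. Its two Hessian blocks are bounded by $A/2$ and $\kappa/4$.

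Multiplying $w$ by a constant and dividing $u$ by the same constant preserves the form of the recursion. So we may take $L^2=A\kappa/8$, and Lemma 3 gives $x_j\to b_j$ and $r_j\to r^\star$.

In the first case, the posterior is itself a logistic function of the score:
$$\frac{p\,\sigma(w)}{p\,\sigma(w)+1-p}=p\,\sigma\bigl(w-\log(1-p)\bigr).$$
After translating $w$, we obtain the same recursion with $A=p(D+P)$ and with $\tau/p\in(0,1)$ in place of $b_1$. The first Hessian block is now at most $A/4$, so $L^2=A\kappa/16$. The posterior tends to $\tau$, which means $x_1\to b_1$. Also $r_1\to r^\star$.

In both cases $x_0$ has a positive limit. The advantage of Stay at $s_0$ therefore has a positive limit, so the Receiver learns to stay there. Lemma 1 covers the remaining coordinates. ∎

## 4 Perpetual Bluffing

### 4.1 A Necessary Condition

Suppose that in each round the Sane type sends $s_j$ with probability one or zero. She can send it in a fraction $P/(c_j+P)$ of the rounds without making $z_j$ drift upward. By (2), $\Lambda>1$ says that these fractions add up to more than one.

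**Theorem 2.** *If $\Lambda\le1$, no run of OMA or Opt. OMA bluffs forever, at any step size.*

*Proof.* Concavity gives $\varphi_j(x)\ge-P+(c_j+P)x$. By (2) and Lemma 1,
$$\Delta\sum_j\frac{z_j}{c_j+P}\ge\eta\bigl(1-\Lambda-x_0-O(\nu_t)\bigr).$$
If the run bluffs forever, then $x_0$ is summable, so $\max_jz_j$ is bounded below. Then $\sum_jr_j$ is bounded away from zero, which contradicts Lemma 2. ∎

### 4.2 The Exact Threshold for Two Threats

**Theorem 3.** *Let $n=2$ and $\Lambda>1$. There are $\eta_0>0$ and a nonempty open set of initializations from which OMA and Opt. OMA bluff forever for every $\eta\le\eta_0$. On these runs $\sum_{t<T}r_j(t)=O(\log T)$, and the Sane type's strategy does not converge.*

When the Receiver finally challenges the threat in use, the Sane type moves to the other one. She overshoots, because he keeps challenging for a while. We first find an overshoot that reproduces itself, and then show that runs follow it.

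Put $w:=y_1-y_2$, $\psi_1(w):=\varphi_1(\sigma(w))$ and $\psi_2(w):=\varphi_2(\sigma(-w))$. Then $\psi_1$ increases from $-P$ to $c_1$, and $\psi_2$ decreases from $c_2$ to $-P$. Their zeros satisfy $w_1<w_2$, because $b_1+b_2<1$.

For $w>w_1$, define $R_1(w)<w_1$ by the first equation below. For $w<w_2$, define $R_2(w)>w_2$ by the second:
$$\int_{R_1(w)}^w\psi_1=0,\qquad\int_w^{R_2(w)}\psi_2=0.$$

**Lemma 4.** *Let $\Lambda>1$. There are $c>0$, positive weights with $\alpha_1+\alpha_2=1$, and nondegenerate compact intervals $I_\pm\subset\operatorname{int}J_\pm$ such that:*

1. *$R_1(I_+)\subset\operatorname{int}I_-$ and $R_2(I_-)\subset\operatorname{int}I_+$;*
2. *$\psi_1\ge2c$ and $\psi_2\le-2c$ on $J_+$, while $\psi_1\le-2c$ and $\psi_2\ge2c$ on $J_-$;*
3. *$\alpha_1\psi_1+\alpha_2\psi_2\le-2c$ on $J_+\cup J_-$.*

*Proof.* By (2), $\Lambda>1$ is equivalent to $c_1c_2<P^2$. The map $R=R_2\circ R_1$ satisfies $R(w_2)>w_2$, and $R(w)/w\to c_1c_2/P^2<1$ as $w\to\infty$. So it has a fixed point $w_+>w_2$. Put $w_-=R_1(w_+)<w_1$. Both $\psi_1$ and $\psi_2$ integrate to zero over $[w_-,w_+]$.

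Choose the weights so that $\chi=\alpha_1\psi_1+\alpha_2\psi_2$ has the same value at $w_-$ and $w_+$. As a function of $\sigma(w)$, $\chi$ is strictly concave, so it exceeds this value between the two points. Its integral is zero, and hence $\chi(w_\pm)<0$. Multiplying these two inequalities gives
$$|R_1'(w_+)R_2'(w_-)|=\frac{\psi_1(w_+)\,\psi_2(w_-)}{|\psi_1(w_-)|\,|\psi_2(w_+)|}<1.$$

Take for $J_\pm$ small neighborhoods of $w_\pm$. Take for $I_\pm$ much smaller intervals centered at $w_\pm$, with $|I_-|/|I_+|$ a fixed number strictly between $|R_1'(w_+)|$ and $1/|R_2'(w_-)|$. ∎

Put $V:=\alpha_1z_1+\alpha_2z_2$. A round *opens a phase of threat 1 at level $Z$* if
$$w\in I_+,\qquad z_2\le z_1\le z_2+1,\qquad V=-Z,\qquad y_0\le\min\{y_1,y_2\}+\log\varepsilon .$$
For threat 2, replace $I_+$ by $I_-$ and exchange $z_1$ and $z_2$.

**Lemma 5.** *There is $C>0$ such that, for every small $\varepsilon$, the following holds for all large $Z$. Suppose a run is $\varepsilon$-accurate from $t_0$, and $t_0$ opens a phase of one threat at level $Z$. Then a later round $t_1$ opens a phase of the other threat at level at least $(1+1/C)Z$. Moreover,*
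$$\eta(t_1-t_0)\ge Z/C\qquad\text{and}\qquad\sum_{t_0\le t<t_1}(d_1+d_2)\le C .$$

*Proof.* By symmetry, consider threat 1. Implied constants depend only on the game. Let $t_1\le\infty$ be the first round $t>t_0$ at which $z_2(t)>z_1(t)$ or $\sum_{t_0\le u<t}d_2(u)>\varepsilon$. Up to round $t_1$, the score $y_2$ falls by at most $2\varepsilon$. Hence $\bar x_0=O(\varepsilon)$ and $\varphi_j(\bar x_j)=\psi_j(w)+O(\varepsilon)$.

*An almost conserved quantity.* Let $\Psi(w)=\int_{w_1}^w\psi_1$. Since $\Delta w=d_2-d_1$, (4) gives
$$\Delta\bigl(\Psi(w)+H_1\bigr)=O(\varepsilon d_1+d_2).$$
The sum of $d_1$ up to round $t$ is at most $w(t_0)-w(t)+2\varepsilon$. Also $H_1\ge0$, and $H_1(t_0)\le\varepsilon$ for large $Z$. Since $\Psi$ grows linearly in both directions, $w$ and the sum of $d_1$ stay bounded when $\varepsilon$ is small. Therefore
$$\Psi(w(t))+H_1(t)=\Psi(w(t_0))+O(\varepsilon)\qquad(t_0\le t\le t_1).\tag{5}$$

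*The drift of $V$.* By (5) and Lemma 4, $w$ always lies in $J_-$, in $J_+$, or in the gap between them. In the gap, $\Psi(w)$ is below $\Psi(w(t_0))$ by a fixed margin. There $H_1$, and hence $d_1/\eta$, is bounded away from zero. So only $O(1/\eta)$ rounds are spent in the gap. In all other rounds $\Delta V\le-c\eta$. Thus
$$V(t)\le-Z-c\eta(t-t_0)+O(1).\tag{6}$$
Before $t_1$ we have $z_2\le V$. The sum of $d_2$ is therefore $O(e^{-Z})<\varepsilon$, and the second stopping condition never occurs.

*The end of the phase.* Suppose $t_1=\infty$. Then $w$ converges and $r_1\to0$. Eventually $w$ remains in $J_+$ or remains in $J_-$. The first alternative gives $z_1\to\infty$, and the second gives $z_2-z_1\to\infty$. Both are impossible, so $t_1$ is finite.

At round $t_1$ we have $z_1<z_2\le z_1+1$, and (6) gives $H_1(t_1)\le\varepsilon$. By (5), $w(t_1)$ is within $O(\varepsilon)$ of $w(t_0)$ or of $R_1(w(t_0))$. The difference $z_2-z_1$ has just increased, so $w(t_1-1)\notin J_+$. This excludes the first possibility, and hence $w(t_1)\in I_-$.

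On its way, $w$ visited the gap, where $z_1\ge-O(1)$. Since $z_1(t_0)\le1-Z$, the duration $\eta(t_1-t_0)$ is at least a constant multiple of $Z$. Now (6) gives the claimed new level. Finally, $y_0$ fell by $m\eta(t_1-t_0)$, while $y_1$ and $y_2$ fell by $O(1)$. So the condition on $y_0$ persists. ∎

*Proof of Theorem 3.* Fix a small $\varepsilon$. Consider the initializations with small $\nu$ for which round $0$ opens a phase at a large level. This set has nonempty interior and does not depend on $\eta$. For small $\eta$, its runs are $\varepsilon$-accurate from round $0$, so Lemma 5 applies indefinitely.

The lower bounds on the phase lengths grow geometrically, so $O(\log T)$ phases begin before round $T$. Each adds at most $C$ to $\eta\kappa\sum_t(r_1+r_2)$. By Lemma 2 the run bluffs forever. The strategy does not converge, because $w$ visits both $I_+$ and $I_-$ infinitely often. ∎

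### 4.3 Many Threats and Random Initializations

A *random initialization* draws the rows of $q_0$ independently and uniformly from their simplices. This is the global scheme of STB.

**Theorem 4.** *Let $n\ge2$. The following hold for OMA and Opt. OMA.*

*(i) Let $P>(n-1)D$, and let all $\pi_j$ be below a positive bound depending only on $n,D,P$. Then a nonempty open set of initializations bluffs forever for all small $\eta$.*

*(ii) Fix $\rho>0$ and $D,m,\delta,\zeta$. Take $P$ large enough, then all $\pi_j$ small enough, and then $\kappa$ large enough. For all small $\eta$, a random initialization bluffs forever with probability at least $1-\rho$.*

*On the runs provided by (i) and (ii), $\sum_{t<T}r_j(t)=O(\log T)$.*

The proof does not track the order in which threats are used. It shows that some threat is credible whenever none is being challenged.

Throughout, $P>(n-1)D$, and constants and bounds on $\varepsilon$ do not depend on $\kappa$. Define
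$$\gamma:=\tfrac12\bigl(P-(n-1)D\bigr),\qquad k_j:=\log(p/\pi_j),\qquad v_j:=k_j+y_j-Y\le k_j .$$
With $f(v):=(D+P)\sigma(v)-P$, we have $\varphi_j(\bar x_j)=f(v_j)$. Let $\Phi$ be the primitive of $f$ with minimum zero. It is coercive and satisfies $\Phi(v)\ge-Pv-O(1)$. Put
$$E_j:=\Phi(v_j)+H_j,\qquad E:=\sum_jE_j,\qquad S:=\sum_jz_j,\qquad d_Y:=-\Delta Y\in[0,\eta\kappa].$$
In an $\varepsilon$-accurate run, (4) and Taylor's formula give
$$\Delta v_j=d_Y-d_j,\qquad\Delta E_j=f(v_j)\,d_Y+O(\varepsilon)(d_j+d_Y).\tag{7}$$

Define $v_\pm$ by $f(v_-)=-(n-1)D-\gamma$ and $f(v_+)=D/2$. Threat $j$ is *credible* if $v_j\le v_-$. If some threat is credible, then $\sum_jf(v_j)\le-\gamma$. A round is *quiet* if $H_j\le\min\{D,\kappa\}/8$ for all $j$. Put $\ell:=1+\log K$.

**Lemma 6.** *There is $k^\ast$, depending only on $n,D,P$, such that the following holds if all $k_j\ge k^\ast$ and $\varepsilon$ is small. Suppose a run is $\varepsilon$-accurate from $t_0$, that $\min_jv_j(t_0)\le v_--\ell$, and that $\bar x_0\le1/K$ in rounds $t_0,\dots,t$. If round $t$ is quiet, then some threat is credible in round $t$.*

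*Proof.* If $Y(t_0)-Y(t)\le\ell$, the claim follows from (7). Otherwise let $u<t$ be the last round with $Y(u)-Y(t)>\ell$. Then $Y(u)-Y(t)\le\ell+1$.

Some threat $j$ has $\bar x_j(u)\ge1/K$. It satisfies $v_j(u)\ge k_j-\log K$ and
$$y_j(t)\le Y(t)<Y(u)-\ell\le y_j(u)-1 .$$
So $d_j$ sums to at least $1$ over $[u,t)$. If $v_j\ge v_+$ throughout these rounds, then (4) gives $H_j(t)\ge D/2-\varepsilon$, and round $t$ is not quiet. Hence $v_j<v_+$ in one of them, and so $v_j(t)\le v_++\ell+1$.

Suppose $v_j(t)>v_-$. Then $d_j$ sums to at most $k_j-v_-+\ell+1$ over $[u,t)$. For small $\varepsilon$, the accumulated error in (7) is at most $1$. Since $f\ge-P$,
$$\Phi(v_j(u))-P(\ell+1)-1\le E_j(t)\le\max_{[v_-,\,v_++\ell+1]}\Phi+\frac D8 .$$
This is false for large $k^\ast$, because $v_j(u)\ge k^\ast-\log K$. ∎

The next lemma gives an explicit trapping condition. Put $B:=10K\max\{1,D/\kappa\}$.

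**Lemma 7.** *Let all $k_j\ge k^\ast$. There are $C,\varepsilon>0$, independent of $\kappa$, with the following property. Suppose a run is $\varepsilon$-accurate from $t_0$, and in round $t_0$*

*(a) $\min_jv_j\le-C$;*

*(b) $Y-y_0\ge2E/\gamma+C$;*

*(c) $-S\ge B(4nE/\gamma+C)+C\log(1+\kappa)$.*

*Then $\sum_{t<T}r_j(t)=O(\log T)$ for all $j$.*

*Proof.* Write
$$N(t)=Y(t_0)-Y(t),\qquad\Gamma(t)=\sum_j\bigl(y_j(t_0)-y_j(t)\bigr),\qquad\beta=\min\{\gamma,D\}.$$
Define epochs $[t_i,t_{i+1})$ by
$$Z_i=-\tfrac12S(t_0)+\tfrac14\beta\eta(t_i-t_0),\qquad t_{i+1}=t_i+\Bigl\lceil\frac{Z_i}{4nD\eta}\Bigr\rceil .$$
Then $Z_{i+1}\ge\bigl(1+\beta/(16nD)\bigr)Z_i$. We prove by induction that $S(t_i)\le-Z_i$. This is clear for $i=0$. Assume it for all indices up to $i$.

*Each epoch has an almost unchallenged threat.* Let $i'\le i$. Some threat $l$ has $z_l(t_{i'})\le-Z_{i'}/n$. Since $\Delta z_l\le2D\eta$, we have $z_l\le-Z_{i'}/(2n)$ throughout that epoch. By (c), for large $C$, the sum of $d_l$ over the epoch is at most
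$$2\kappa\Bigl(\frac{Z_{i'}}{4nD}+1\Bigr)e^{-Z_{i'}/(2n)}\le1 .$$
Consider the rounds from the first one with $v_l>v_-$ to the end of the epoch. By (7), $d_Y$ sums to at most $k_l-v_-+1$ over them. In all earlier rounds of the epoch, $l$ is credible.

*The scores fall slowly.* Summing (7) now gives, for $t\le t_{i'+1}$,
$$E(t)+\gamma N(t)\le E(t_0)+O(i'+1)+O(\varepsilon)\bigl(\Gamma(t)+N(t)\bigr).$$
The lower bound on $\Phi$ gives
$$\Gamma\le nN+E/P+O(1)\le\frac n\gamma(E+\gamma N)+O(1).$$
For small $\varepsilon$, the error term is therefore at most $(E+\gamma N)/2+1$. So there is a constant $C_1$, independent of $C$, with
$$\max\{N(t),\,\Gamma(t)/n\}\le2E(t_0)/\gamma+C_1(i'+1)\qquad(t\le t_{i'+1}).\tag{8}$$

*Accommodate stays unlikely.* In each epoch, $y_0$ falls by at least $mZ_0/(4nD)$. This exceeds $C_1$ for large $C$. By (b) and (8), $Y-y_0\ge C-C_1\ge\log K$ up to round $t_{i+1}$. Together with (a), this allows us to apply Lemma 6.

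*The drift of $S$.* In quiet rounds, Lemma 6 gives $\Delta S\le-\beta\eta/2$. In any other round, the identity $\sigma(z_j)=1-e^{-H_j/\kappa}$ shows that $\Delta\Gamma\ge\eta\min\{D,\kappa\}/10$. In such a round,
$$\Delta S\le\eta(nD+\beta/2)\le-\beta\eta/2+B\,\Delta\Gamma .$$
Hence $S(t_{i+1})\le-2Z_{i+1}+B\,\Gamma(t_{i+1})$. By (8) and (c), for large $C$,
$$B\,\Gamma(t_{i+1})\le Z_0+(i+1)\frac{\beta Z_0}{16nD}\le Z_{i+1}.$$
This completes the induction.

Only $O(\log T)$ epochs begin before round $T$, so (8) gives $\Gamma(T)=O(\log T)$. ∎

*Proof of Theorem 4.* For (i), choose the Sane type's initial strategy so that (a) and (b) hold strictly when the terms $H_j$ are omitted from $E$. This is done by fixing the proportions of the threats, with one of them very small, and then making $x_0$ small. Next make all $z_j$ very negative and $\nu$ small. The hypotheses of Lemma 7 then hold at $t_0=0$, on an open set and for all small $\eta$. Lemma 2 completes the proof of (i).

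For (ii), we show that an initial period of accommodation leads into the trap. Put $h_j=\log(1+e^{z_j(0)})$. Choose a compact set of fully mixed profiles, of probability at least $1-\rho$, on which $h_1\ne h_2$. For some $h\ge1$, every profile in this set satisfies
$$1/h\le h_j\le h,\qquad|h_1-h_2|\ge1/h.$$

Take $P\ge4\max\{nD,\zeta\}$, subject to further lower bounds below that involve only $n,h,D,m,\zeta$. Then fix a prior with $p>\tau$ and all $k_j\ge k^\ast$. In what follows, $o(1)$ refers to $\kappa\to\infty$, uniformly over the compact set and over $\eta\le1/\kappa$. Define
$$U_j(t)=\eta\sum_{u<t}r_j(u),\qquad T_1=\frac{\kappa}{2mhP},\qquad T_2=\frac{\kappa}{8mhD},\qquad t_0=\lfloor T_2/\eta\rfloor .$$

*The Sane type first accommodates.* By (3), $z_j(t)\ge z_j(0)-P\eta t$. Therefore
$$U_j(t)\ge e^{-O(\eta)}\int_0^{\eta t}\sigma\bigl(z_j(0)-Pu\bigr)\,du,\tag{9}$$
and the integral over $[0,\infty)$ equals $h_j/P$.

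We have $y_0-y_j=\kappa U_j-m\eta t+O(1)$. The lower bound on this difference obtained from (9) is concave in $\eta t$. It tends to infinity both at $\eta t=\kappa^{-1/2}$ and at $\eta t=T_1$. Between these times, $x_j$ and the posterior on $\theta_0$ at $s_j$ are thus $o(1)$. By (3),
$$z_j(t)\le z_j(0)+o(1)-\bigl(P-\zeta-o(1)\bigr)\eta t\qquad(\eta t\le T_1).$$

In particular, $z_j\le-\kappa/(4mh)$ at the end of this period. Since $\Delta z_j\le\eta D$, we have $z_j\le-\kappa/(8mh)$ from then through round $t_0$. These bounds and (9) give
$$\frac{h_j}{P}-o(1)\le U_j(t_0)\le\frac{h_j}{P-\zeta}+o(1).$$

*Round $t_0$ lies in the trap.* For large $P$, and then large $\kappa$, the last display implies that in round $t_0$
$$|y_1-y_2|\ge\frac{\kappa}{3hP},\qquad-\frac{3\kappa h}P\le y_j\le Y\le0 .$$
The first bound gives (a). Since $\Phi$ is $P$-Lipschitz and $H_j=o(1)$, the second gives $E\le4n\kappa h$. Using $\gamma\ge P/4$, we obtain
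$$\frac E\gamma\le\frac{16nh}{P}\,\kappa,\qquad Y-y_0\ge\Bigl(\frac1{9hD}-\frac{3h}P\Bigr)\kappa,\qquad -S\ge\frac{n}{8mh}\,\kappa .$$
Also $B=10K$ once $\kappa\ge D$. Hence (b) and (c) hold for large $P$ and then large $\kappa$.

Finally, $\nu_{t_0}=o(1)$. So for large $\kappa$ and all small $\eta$, the run is $\varepsilon$-accurate from $t_0$. Lemmas 7 and 2 complete the proof. ∎

## 5 Consequences for the Benchmarks

Both reputation benchmarks of STB have $p=3/5$, $D=P=1$ and $\kappa=3$, and Opt. OMA is run with $\eta=1$.

For $K=2$ we have $\eta^2\kappa p(D+P)=3.6<4$. Theorem 1 therefore proves the convergence they observe, for every initialization. For $K=4$ we have $\eta^2\kappa pD=1.8<2$, so the weighted variant converges from every initialization at their step size. With posterior feedback, a small step size gives no such guarantee.

**Corollary 1.** *Let $n\ge2$, $\pi_2=\dots=\pi_n$ and $\tau(1+1/p)>1$. Then some fully mixed initialization bluffs forever under OMA and Opt. OMA for all small $\eta$. This applies to the four-type benchmark of STB.*

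*Proof.* The dynamics commute with simultaneous permutations of the indices $2,\dots,n$ of types, signals and actions. From an invariant initialization, $y_2=\dots=y_n$ and $z_2=\dots=z_n$ in every round. Merge these threats into one, with score $y_2+\log(n-1)$ and prior $(n-1)\pi_2$. Then (1) and (4) become the relations of a two-threat game with $\Lambda=\tau(1+1/p)$. Lemma 5 uses only these relations, so the proof of Theorem 3 applies. In the benchmark, $\tau(1+1/p)=4/3$. ∎

**What remains open.** Corollary 1 uses symmetric initializations and small step sizes. It does not show that the 18% of unsuccessful runs reported at $\eta=1$ bluff forever. For $K\ge4$, we do not know whether $\Lambda>1$ is sufficient. For $K\ge3$, we do not know when $\Lambda\le1$ implies convergence. Finally, our constructions use a feature of the STB family: all threats give the Sane type the same payoff when the Receiver exits.
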